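# Fitness sharing on Weierstrass functions of integer base: how many individuals survive at equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Genetic Algorithms (GA) with fitness sharing in the infinite population model. The fitness is a Weierstrass function of integer base $b$ and Hölder exponent $0<h<1$, coded on $l$ bits over one period. For the Goldberg–Richardson sharing function of exponent $0<\alpha\le1$, we count the distinct individuals in an equilibrium of the selection. Their number has exact order $2^{l(h-\alpha)}$ if $\alpha<h$. It is at most $\exp(l^{1/2+o(1)})$ if $\alpha=h$, and at most $\exp(l^{o(1)})$ if $\alpha>h$. At infinite precision, the survivors form a set of dimension $\max(0,h-\alpha)$.

The main tool is a bound on near-optimal points: those within $O(b^{-nh})$ of the maximum are covered by $\exp(n^{o(1)})$ intervals of length $b^{-n}$. The method also shows that a frictionless elastic half-plane touches such a profile on a set of dimension $h$. This proves, for integer bases, a prediction of Ciavarella, Demelio, Barber and Jang.

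**Key-words:** Genetic Algorithms, Fitness Sharing, Hölder functions, Weierstrass functions, Hausdorff dimension.

## 1 Introduction

An irregular function may have local maxima at every scale, and a population cannot keep them all. Fitness sharing [8] is the classical way to keep several: the fitness of an individual is divided by a measure of the crowding around it. One would like to know how many individuals this mechanism retains, and how the answer depends on the irregularity of the function.

Lutton and Lévy Véhel [10] proposed to tune a GA from the Hölder exponent of the fitness. Their validation tests need the two best maxima, for which they suggest a GA with sharing. On Weierstrass functions of base 5, they observed that the detected maxima multiply and cluster as the precision grows. The sharing mechanism itself was not analyzed. We show that on Weierstrass functions of integer base its equilibrium undergoes a transition, exactly when the exponent $\alpha$ of the sharing function equals the Hölder exponent $h$.

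Three lines of earlier work are relevant:

- *Analyses of sharing.* Rigorous running times are known for finite populations on particular landscapes, such as functions with two peaks [6, 13].
- *Maxima of sums along expanding maps.* After Bousch's study of the cosine [1], Gao and Shen [7] proved that the optimizing measures of a non-degenerate analytic potential have zero entropy. For increments of analytic Weierstrass-type functions, Lemma 7.2 of [19] covers the near-maximal set by $O(b^{\eta n})$ intervals of length $b^{-n}$, for every $\eta>0$. Such covering numbers govern the cost of global optimization [12]. For integer $b$ we lower the bound to $\exp(O(n^\eta))$, uniformly under the addition of affine functions.
- *Contact with a rough profile.* The equilibrium of sharing solves an obstacle problem. For the random obstacles arising in Burgers' equation, the dimension of the contact set was found by Sinai [17] and Molchan [11]. For an elastic half-plane on a Weierstrass profile, Ciavarella et al. [2] predicted the dimension $h$, from an approximation that treats successive scales separately.

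Our results are deterministic. They hold for every integer base, every $0<h<1$ and every choice of phases. Their scope is limited in two further ways: the search space is one full period, treated as a circle, and the counts concern equilibria of the selection in an infinite population.

Section 2 defines the functions, and section 3 bounds their near-optimal sets. Section 4 describes the equilibrium and shows that the GA approaches it on average, up to an error due to crossover and mutation. Section 5 contains the main theorem and its elastic counterpart. Section 6 draws consequences for parameter setting.

## 2 Weierstrass functions

Let $\mathbf T=\mathbf R/\mathbf Z$, and let $|x|$ denote the distance to $0$ in $\mathbf T$. Functions on $\mathbf T$ are identified with periodic functions on $\mathbf R$. Chromosomes of $l\ge1$ bits code the grid $G_l=2^{-l}\mathbf Z/\mathbf Z$, and we put $G_\infty=\mathbf T$.

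**Definition 1 (Weierstrass function)** *Let $b\ge2$ be an integer, $0<h<1$ and $\lambda=b^{-h}$. We call Weierstrass function a sum*

$$F(x)=F_0+\sum_{n\ge0}\lambda^n\varphi_n(b^nx),\qquad F_0\in\mathbf R,$$

*of one of two kinds:*

- **(W1)** *$\varphi_n(x)=\sin 2\pi(x+\theta_n)$, with arbitrary phases $\theta_n$;*
- **(W2)** *$\varphi_n=\varphi$ is real analytic and 1-periodic, and $F$ is not Lipschitz.*

After rescaling, the Weierstrass functions tested in [10] are of kind (W1). It is classical [5] that, for some constant $k$,

$$|F(x)-F(y)|\le k|x-y|^h. \tag{1}$$

The *cell of rank $g$ and index $j\in\mathbf Z$* is the interval $[jb^{-g},(j+1)b^{-g})$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $F$ and on other fixed parameters, but not on $l$ or on the ranks, unless indicated.

## 3 A general result on near-optimal points

Let $F$ be a Weierstrass function, $\Lambda$ an affine function on $\mathbf R$, and $A>0$. For $m,n\ge0$ and a closed interval $I$ of length at most $b^{-m}$, put

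$$E=\{x\in I:\ (F-\Lambda)(x)\ge\max_I(F-\Lambda)-A\lambda^{m+n}\}. \tag{2}$$

We count the cells of rank $m+n$ that meet $E$. No constant in this section depends on $I$ or $\Lambda$.

### 3.1 Comparison of two cells

The rescaled function on a cell is

$$\Psi_{g,j}(y)=\lambda^{-g}(F-\Lambda)\big((j+y)b^{-g}\big),\qquad 0\le y\le1.$$

Since $b$ is an integer, the terms of the series with $n\ge g$ do not depend on $j$. They cancel in $\Psi_{g,j}-\Psi_{g,j'}$, to which $\Lambda$ contributes only a constant. This difference is therefore analytic. With $\gamma=b^{h-1}<1$, its derivative is $Y_{g,j}-Y_{g,j'}$, where

$$Y_{g,j}(y)=\sum_{s=1}^g\gamma^s\varphi'_{g-s}\big((j+y)b^{-s}\big). \tag{3}$$

If $j\equiv j' \pmod{b^v}$, the terms with $s\le v$ cancel as well, and

$$\operatorname{osc}_{[0,1]}(\Psi_{g,j}-\Psi_{g,j'})\le C\gamma^v. \tag{4}$$

When the last digits of the indices differ, the difference cannot alternate in sign many times, even approximately.

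**Lemma 1** *There are integers $q,g_0\ge1$ and $c_0>0$ with the following property. Let $g\ge g_0$, $j\not\equiv j'\pmod b$ and $D=\Psi_{g,j}-\Psi_{g,j'}$. Let $z_0<\dots<z_{2q}$ be points of $[0,1]$ with gaps at least $\delta>0$. If $(-1)^aD(z_a)\ge-\tau$ for all $a$, then $\tau\ge c_0\delta^q$.*

The proof is in appendix A. Comparing analytic branches at optimal points is also the idea behind [7]. We combine it with a counting argument of Kővári–Sós–Turán type [9], arranged so that each bound on $E$ yields a better one.

### 3.2 A bound that improves itself

For $0<\beta\le1$, let $\mathcal P(\beta)$ be the following statement: for every $A$ there is $C$ such that every set (2) meets at most $\exp(C(1+n)^\beta)$ cells of rank $m+n$. The statement $\mathcal P(1)$ is trivial.

**Proposition 1** *$\mathcal P(\beta)$ implies $\mathcal P(\beta')$, with $\beta'=\beta/(1+\beta)$.*

**Proof:** Fix a set (2) and put $M=m+n$.

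**Step 1: few blocks of digits occur in $E$.** For $g+d\le M$, let

$$W_g(d)=\{\lfloor b^{g+d}x\rfloor \bmod b^d:\ x\in E\}.$$

This is the set of blocks found in positions $g+1,\dots,g+d$, whatever the preceding digits. We claim that

$$\#W_g(d)\le\exp(C(1+d)^\beta). \tag{5}$$

Put $\theta=\min(1,(1-h)/h)$. Take integers $v,e\ge0$ with $e\le\theta v$ and $g+v+e\le M$, so that $\gamma^v\le\lambda^e$. Consider the cells of rank $g+v$ that meet $E$.

At most two of them are not contained in $I$. For each of these, apply $\mathcal P(\beta)$ to the intersection of $I$ with its closure. It has at most $\exp(C(1+e)^\beta)$ subcells of rank $g+v+e$ that meet $E$.

Sort the other cells by their index modulo $b^v$. There are at most $\#W_g(v)$ classes. Fix a class and an index $j_0$ in it. If $x=(j+y)b^{-g-v}\in E$, with $j$ in this class and $0\le y<1$, then

$$\Psi_{g+v,j}(y)\ge\max_{[0,1]}\Psi_{g+v,j}-A\lambda^e.$$

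By (4), the same inequality holds with $j_0$ in place of $j$ and $A+C$ in place of $A$. Now apply $\mathcal P(\beta)$ to the closure of the single cell $j_0$. Over the whole class, $\lfloor b^ey\rfloor$ takes at most $\exp(C(1+e)^\beta)$ values. Therefore

$$\#W_g(v+e)\le 3\,\#W_g(v)\exp(C(1+e)^\beta).$$

Let $v_0=\lceil2/\theta\rceil$. For $d\le v_0$, (5) is trivial. Otherwise, iterate along $v_{i+1}=\min(d,v_i+\lfloor\theta v_i\rfloor)$ until $d$ is reached. The $v_i$ smaller than $d$ grow geometrically, so $\sum_i(1+v_i)^\beta\le C(1+d)^\beta$. This proves (5).

**Step 2: few cells have many continuations.** Put $\kappa=h/(2q+2)$ and $t=4q+1$. Choose an integer $n_0\ge2/\kappa$ with $b^{hn_0/2}>A/c_0$.

Let $Q$ be a cell of rank $s\ge g_0$, with $M-s\ge n_0$. Let $N(L)$ be the number of its subcells of rank $s+L$ that meet $E$. We claim that

$$N(L+d)\le tN(L)+3\big(\#W_{s+L}(d)\big)^{t+1}\qquad\text{if } L+d\le\kappa(M-s). \tag{6}$$

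Write $g=s+L$. The *pattern* of a cell of rank $g$ is the set of values of $\lfloor b^{g+d}x\rfloor\bmod b^d$, as $x$ ranges over the points of $E$ in that cell. It is a subset of $W_g(d)$. The number $N(L+d)$ is the sum of the sizes of the patterns of the cells in $Q$.

Suppose that two distinct cells contained in $Q\cap I$, of indices $j$ and $j'$, have $t$ common elements $e_0<\dots<e_{4q}$ in their patterns. For $0\le a\le2q$, choose $y_a\in[e_{2a}b^{-d},(e_{2a}+1)b^{-d})$ such that

$$(j+y_a)b^{-g}\in E\quad(a\text{ even}),\qquad (j'+y_a)b^{-g}\in E\quad(a\text{ odd}).$$

The gaps between the $y_a$ are at least $b^{-d}$.

Let $b^v$ be the largest power of $b$ dividing $j-j'$. Both cells lie in $Q$, so $v<L$. Write $j=b^vi+e$ and $j'=b^vi'+e$, with $0\le e<b^v$. Then $i\not\equiv i'\pmod b$. Put

$$z_a=(e+y_a)b^{-v},\qquad D=\Psi_{g-v,i}-\Psi_{g-v,i'}.$$

The gaps between the $z_a$ are at least $b^{-L-d}$. The number $\lambda^{g-v}D(z_a)$ is the difference of the values of $F-\Lambda$ at $(j+y_a)b^{-g}$ and at $(j'+y_a)b^{-g}$. Both points lie in $I$, so the definition of $E$ gives

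$$(-1)^aD(z_a)\ge-A\lambda^{M-g+v}\ge-A\lambda^{M-s-L}.$$

Since $g-v\ge g_0$, Lemma 1 yields $A\lambda^{M-s-L}\ge c_0b^{-q(L+d)}$. Hence

$$A/c_0\ \ge\ b^{h(M-s)-(q+1)(L+d)}\ \ge\ b^{h(M-s)/2},$$

which contradicts the choice of $n_0$.

Thus each $t$-element subset of $W_g(d)$ lies in the pattern of at most one cell contained in $Q\cap I$. With $w=\#W_g(d)$, at most $w^t$ such cells have a pattern of size $t$ or more. At most two further cells meet $E$ without being contained in $I$. Every pattern has size at most $w$, and (6) follows.

Now take $L^*=\lfloor\kappa(M-s)\rfloor$ and $d=\lceil (L^*)^{1/(1+\beta)}\rceil$. Start from $N(0)\le1$ and reach $L^*$ in $\lceil L^*/d\rceil$ steps of length at most $d$. By (5) and (6),

$$N(L^*)\le t^{\lceil L^*/d\rceil}\exp(C(1+d)^\beta)\le\exp\big(C(M-s)^{\beta'}\big). \tag{7}$$

**Step 3: from rank $m$ to rank $M$.** We may assume $n\ge g_0+n_0$. The set $E$ meets at most $2b^{g_0}$ cells of rank $s_0=m+g_0$. As long as $M-s_i\ge n_0$, put $s_{i+1}=s_i+\lfloor\kappa(M-s_i)\rfloor$. Then $M-s_i\le(1-\kappa/2)^in$, so the product of the factors (7) is at most $\exp(Cn^{\beta'})$. The remaining ranks contribute a factor at most $b^{n_0}$. □

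Starting from $\beta=1$, Proposition 1 gives $\beta=1/2,\,1/3,\,1/4,\dots$ in turn. We have proved:

**Theorem 1** *Let $F$ be as in Definition 1, and let $A,\eta>0$. There is $C$ such that, for all $m,n\ge0$, every affine $\Lambda$ and every closed interval $I$ of length at most $b^{-m}$, the set (2) meets at most $\exp(C(1+n)^\eta)$ cells of rank $m+n$.*

**Remark:** Analyticity cannot be weakened to $C^\infty$ in (W2). Take $b=3$ and a smooth periodic $\varphi\le0$ that vanishes exactly on the triadic Cantor set. Then $F$ is not Lipschitz, and it is maximal on that whole set.

## 4 Sharing analysis

In this section, $F$ is any positive continuous function on $\mathbf T$.

### 4.1 Equilibrium populations

The sharing function of [8] is

$$K(x)=\max\big(0,\,1-(|x|/\sigma)^\alpha\big),\qquad 0<\sigma\le\tfrac12,\quad 0<\alpha\le1.$$

It is $\alpha$-Hölder on $\mathbf T$ and convex on $(0,1)$.

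In the infinite population model [18], a population is a probability $p$ on $G_l$. The *shared fitness* of $x$ is $F(x)/(K*p)(x)$. Proportional selection replaces $p$ by the normalization of the measure

$$\operatorname{sel}(p)=\frac{F}{K*p}\,p.$$

This expression is unchanged when $p$ is multiplied by a positive constant. We write $|\nu|$ for the mass of a nonnegative measure $\nu$.

**Definition 2 (Equilibrium)** *For $l\le\infty$, an equilibrium is a finite nonnegative measure $\mu$ on $G_l$ such that $u=K*\mu$ satisfies*

$$u\ge F\ \text{ on } G_l,\qquad u=F\ \text{ on } S=\operatorname{supp}\mu. \tag{8}$$

*The points of $S$ are the survivors.*

In the population $\mu/|\mu|$, all survivors have the same shared fitness, and no absent individual would do better.

For a signed measure $\nu$, put $\|\nu\|_K^2=\iint K(x-y)\,d\nu(x)\,d\nu(y)$. By convexity, $K$ is a positive mixture of the triangles $\max(0,r-|x|)$, $0<r\le\sigma$, whose Fourier coefficients are $\sin^2(\pi nr)/(\pi n)^2$. Hence $\|\cdot\|_K$ is a seminorm. If $\alpha<1$ the mixture has a positive density on $(0,\sigma)$, so all Fourier coefficients of $K$ are positive and $\|\cdot\|_K$ is a norm. The same conclusion holds if $\alpha=1$ and $\sigma$ is irrational.

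**Proposition 2** *An equilibrium exists, and it is unique if $\alpha<1$ or $\sigma$ is irrational. Every equilibrium satisfies $c\le|\mu|\le C$, and its support contains a maximizer of $F$ on $G_l$.*

**Proof:** For $\nu\ge0$ we have $\|\nu\|_K^2\ge|\nu|^2\int K$. By weak compactness, $\int F\,d\nu-\frac12\|\nu\|_K^2$ attains its maximum over the nonnegative measures on $G_l$. The first order conditions are (8). For two equilibria, (8) gives

$$\|\mu-\mu'\|_K^2=\int(F-u')\,d\mu+\int(F-u)\,d\mu'\le0,$$

which proves uniqueness when $\|\cdot\|_K$ is a norm.

Since $K\le1$, we have $|\mu|\ge\min F$. Cut $\mathbf T$ into a fixed number of arcs of length at most $\sigma2^{-1/\alpha}$. On such an arc $J$, every $\nu\ge0$ satisfies $K*\nu\ge\nu(J)/2$. Hence

$$|\operatorname{sel}(\nu)|\le C. \tag{9}$$

This applies to $\mu=\operatorname{sel}(\mu)$.

Finally, $u$ is convex on each arc complementary to $S$. So $\max_{G_l}F\le\max_{\mathbf T}u=\max_Su=\max_SF$. □

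### 4.2 Influence of crossover and mutation

Let $l$ be finite and $p_0$ uniform. The population $p_{t+1}$ is obtained from $p_t$ by selection, then any crossover applied with probability $p_c$, then bit-flip mutation of rate $p_m$. Put $a_0=1$, and let $a_{t+1}=|\operatorname{sel}(p_t)|$ be the mean shared fitness of $p_t$.

**Proposition 3** *If $p_c+lp_m\le1/2$, then for every equilibrium $\mu$ and every $T\ge1$,*

$$\frac1T\sum_{t<T}\|a_tp_t-\mu\|_K^2\le C\Big(\frac lT+p_c+lp_m\Big).$$

*In particular, if $p_c=p_m=0$ and $\|\cdot\|_K$ is a norm, then $p_t\to\mu/|\mu|$.*

The map $\operatorname{sel}$ coincides with an iteration used in image reconstruction [3]. The proof, in appendix B, adapts Eggermont's entropy argument [4] for that iteration.

## 5 Equilibria for Hölder and Weierstrass functions

Put $\epsilon=2^{-l}$, with $\epsilon=0$ if $l=\infty$. For an arc $J$, let $e_J(f)$ be the largest distance between $f$ and its chord on the closure of $J$. This is a seminorm, bounded by $\operatorname{osc}_Jf$.

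For any partition of $\mathbf T$ into arcs of equal length $r$, and any $y$,

$$\sum_Je_J\big(K(\cdot-y)\big)\le Cr^\alpha. \tag{10}$$

Indeed, at most four arcs are at distance less than $r$ from $y$, and each contributes at most $Cr^\alpha$. On any other arc the function is convex, so $e_J$ is at most $r$ times the increase of the slope across $J$. These increases add up to at most $Cr^{\alpha-1}$.

### 5.1 Masses can be bounded

The next estimate uses only (1). It is a form of the Hölder regularity known for fractional obstacle problems [16]. We prove it here because of the grid and the truncation of $K$.

**Proposition 4** *Let $F>0$ satisfy (1), with $0<\alpha<h<1$. For every equilibrium on $G_l$ and every arc $J$ of length $r\ge\epsilon$,*

$$\mu(J)\le Cr^{h-\alpha}.$$

**Proof:** Let $R(x)=\sum_{n\ne0}|n|^{-1-\alpha}e^{2\pi inx}$. By the expansion of the polylogarithm at $1$, $R$ is near $0$ the sum of a negative multiple of $|x|^\alpha$ and a smooth function. Elsewhere it is smooth. So $K$ is a positive multiple of $R$ plus a Lipschitz function.

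Let $Z$ be the symmetric stable variable with $\mathbf Ee^{2\pi i\xi Z}=\exp(-|\xi|^{1+\alpha})$, and put $\mathcal A_rf(x)=\mathbf Ef(x+rZ)$. Let $\zeta_t$ be the density of $t^{1/(1+\alpha)}Z$ modulo $1$. Comparing Fourier coefficients gives

$$R-\mathcal A_rR=\int_0^{r^{1+\alpha}}(\zeta_t-1)\,dt.$$

The density of $Z$ is continuous and positive. Hence $\zeta_t(x)\ge c/r$ when $|x|\le r\le1$ and $r^{1+\alpha}/2\le t\le r^{1+\alpha}$. It follows that

$$R-\mathcal A_rR\ \ge\ cr^\alpha\mathbf 1_{\{|x|\le r\}}-r^{1+\alpha}. \tag{11}$$

Since $\mathbf E|Z|<\infty$, we also get $K-\mathcal A_rK\ge cr^\alpha\mathbf 1_{\{|x|\le r\}}-Cr$.

Let $\tau\ge0$ be such that $u\ge F-\tau$ on all of $\mathbf T$. For $x\in S$, (8) and (1) give

$$u(x)-\mathcal A_ru(x)\le F(x)-\mathcal A_rF(x)+\tau\le Cr^h+\tau.$$

As $r\le r^h$ and $|\mu|\le C$, we obtain

$$r^\alpha\mu([x-r,x+r])\le C(r^h+\tau),\qquad x\in S,\quad 0<r\le1. \tag{12}$$

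If $l=\infty$, take $\tau=0$.

If $l$ is finite, let $\mu^*$ be the largest atom of $\mu$. On an interval $J$ between consecutive grid points, (10) gives $e_J(u)\le C\mu^*\epsilon^\alpha$. The chord of $u$ lies above the chord of $F$, so we may take $\tau=k\epsilon^h+C\mu^*\epsilon^\alpha$. Apply (12) at the largest atom with $r=B\epsilon$, where $B$ is a large constant. The term $C\mu^*\epsilon^\alpha$ is absorbed by the left side, and $\mu^*\le C\epsilon^{h-\alpha}$. (If $B\epsilon>1$, this bound follows from $|\mu|\le C$.) Hence $\tau\le C\epsilon^h$.

In both cases, (12) proves the claim for every arc that meets $S$. □

### 5.2 Survivors for Weierstrass functions

No matching upper bound on $S$ follows from (1) alone: for a constant function, all points survive. We now take $F$ to be a Weierstrass function. The idea is that $u$ is almost affine on most cells, and that Theorem 1 applies on each such cell.

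Let $N_m$ be the number of cells of rank $m$ in $[0,1)$ that meet $S$. Take $m,n\ge0$ with $b^{-(m+n)}\ge\epsilon/b$. Call a cell $J$ of rank $m$ *heavy* if $e_J(u)>\lambda^{m+n}$, and let $H_{m,n}$ be the number of heavy cells. Integrating (10) against $\mu$ gives

$$H_{m,n}\le Cb^{hn}b^{m(h-\alpha)}. \tag{13}$$

Let $J$ be a cell of rank $m$ that meets $S$ and is not heavy. Let $\Lambda$ be the chord of $u$ on $J$, and $I$ the smallest closed interval containing $\bar J\cap G_l$. By (8),

$$F-\Lambda\le\lambda^{m+n}\ \text{ on } I\cap G_l,\qquad F-\Lambda\ge-\lambda^{m+n}\ \text{ on } S\cap J.$$

Interpolating between grid points gives $F-\Lambda\le\lambda^{m+n}+k\epsilon^h$ on all of $I$. Therefore $S\cap J$ is contained in the set (2) with $A=2+kb^h$.

A heavy cell has $b^n$ subcells of rank $m+n$. Applying Theorem 1 to the other cells, we get for each $\eta>0$

$$\boxed{N_{m+n}\le\exp\big(C_\eta(1+n)^\eta\big)\,N_m+b^nH_{m,n}} \tag{14}$$

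This recursion leads to the main result.

**Theorem 2** *Let $F>0$ be as in Definition 1, with integer base and exponent $0<h<1$. Let $0<\alpha\le1$, $0<\sigma\le1/2$ and $\eta>0$. Let $S_l$ be the support of any equilibrium on $G_l$. There are constants $c,C>0$ such that, for all finite $l$,*

$$\begin{array}{ll}
c\,2^{l(h-\alpha)}\le\#S_l\le C\,2^{l(h-\alpha)} & \text{if }\alpha<h,\\[3pt]
\#S_l\le\exp(C\,l^{1/2+\eta}) & \text{if }\alpha=h,\\[3pt]
\#S_l\le\exp(C\,l^{\eta}) & \text{if }\alpha>h.
\end{array}$$

*The Hausdorff and box dimensions of $S_\infty$ equal $\max(0,h-\alpha)$. If $\alpha<h$, its Hausdorff measure satisfies $0<\mathcal H^{h-\alpha}(S_\infty)<\infty$.*

**Proof:** For finite $l$, define $M$ by $\epsilon/b\le b^{-M}<\epsilon$. Then $M\le l+1$ and $\#S_l=N_M$. For $l=\infty$, let $M\ge1$ be arbitrary. In both cases, (13) and (14) hold whenever $m+n\le M$.

*Case $\alpha<h$.* Use (14) with $\eta=1/2$. Fix $n$ so large that $\exp(C_{1/2}\sqrt{1+n})\le\frac12b^{n(h-\alpha)}$. The numbers $x_m=N_mb^{-m(h-\alpha)}$ then satisfy $x_{m+n}\le x_m/2+C$, and $x_m\le b^n$ for $m<n$. Hence

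$$N_M\le Cb^{M(h-\alpha)}.$$

This gives the upper bound on $\#S_l$. For $l=\infty$, it shows that the upper box dimension is at most $h-\alpha$ and that $\mathcal H^{h-\alpha}(S_\infty)<\infty$.

Conversely, $|\mu|\ge c$. For finite $l$, Proposition 4 bounds each atom by $C\epsilon^{h-\alpha}$, which gives the lower bound on $\#S_l$. For $l=\infty$, Proposition 4 and the mass distribution principle [5] give $\mathcal H^{h-\alpha}(S_\infty)>0$.

*Case $\alpha=h$.* Put $n=\lceil\sqrt M\rceil$, and go from rank $0$ to rank $M$ in at most $n$ steps of length at most $n$. At each step the last term of (14) is at most $Cb^{2n}$. Therefore $N_M\le\exp(Cn^{1+\eta})\le\exp(CM^{1/2+\eta})$.

*Case $\alpha>h$.* Put $\omega=(\alpha-h)/(2h)$. By (13), there is a fixed integer $m_0\ge2/\omega$ such that $H_{m,n}<1$ whenever $m\ge m_0$ and $n\le\omega m$. No cell is then heavy. We may assume $M>m_0$. Apply (14) along $m_{i+1}=\min(M,m_i+\lfloor\omega m_i\rfloor)$. These ranks grow geometrically until they reach $M$, so $N_M\le\exp(CM^\eta)$.

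In the last two cases $\log N_M=o(M)$, and $S_\infty$ has box dimension zero. □

### 5.3 The logarithmic kernel: elastic contact

At $\alpha=0$, the kernel $R$ becomes $R(x)=-2\log|2\sin\pi x|$. Up to constants, $R*\mu$ is the displacement of an elastic half-plane under a periodic pressure $\mu$.

Press the half-plane without friction on the rigid profile $F$, with load $P>0$ per period. The contact pressure is the measure $\mu\ge0$ of mass $P$ that minimizes

$$\tfrac12\iint R(x-y)\,d\mu(x)\,d\mu(y)-\int F\,d\mu.$$

By [15, Theorem I.1.3], this measure exists and is unique. Moreover, after a constant is added to $F$, the potential $u=R*\mu$ satisfies $u\le F$ on $S=\operatorname{supp}\mu$, and $u\ge F$ outside a set of zero capacity, hence almost everywhere.

**Theorem 3** *For every $F$ as in Definition 1 and every load $P>0$, the support $S$ of the contact pressure has Hausdorff and box dimension $h$, and $0<\mathcal H^h(S)<\infty$.*

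**Proof:** Inequality (11) holds for $\alpha=0$ by the same argument. Now $Z$ is a Cauchy variable, and $\mathbf E|Z|^h<\infty$ since $h<1$. For $x\in S$ we obtain

$$c\,\mu([x-r,x+r])-rP\le u(x)-\mathcal A_ru(x)\le F(x)-\mathcal A_rF(x)\le Cr^h.$$

So every arc of length $r$ has mass at most $Cr^h$, and $\mathcal H^h(S)>0$.

For $0<\delta<1/2$, let $R_\delta=\min(R,R(\delta))$. Since $|R'(s)|\le2/s$ on $(0,1/2]$,

$$0\le u(x)-(R_\delta*\mu)(x)\le2\int_0^\delta\mu([x-s,x+s])\frac{ds}s\le C\delta^h.$$

In particular $u$ is continuous, so (8) holds with $l=\infty$.

Take $\delta=c\,b^{-m-n}$, with $c$ so small that the last bound is at most $\lambda^{m+n}/2$. A heavy cell $J$ of rank $m$ then satisfies $e_J(R_\delta*\mu)>\lambda^{m+n}/2$.

We repeat the proof of (10) for $R_\delta$, with $r=b^{-m}$. Each arc near $y$ contributes at most $2\log(2r/\delta)\le C(1+n)$. Since $R$ is convex on $(0,1)$, the other arcs contribute at most $C$ in total. Hence

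$$H_{m,n}\le C(1+n)b^{hn}b^{mh}.$$

The derivation of (14) is unchanged. With $n$ fixed as in the first case of Theorem 2, it gives $N_M\le Cb^{Mh}$ for all $M$. □

The graph of a classical Weierstrass function has box dimension $D=2-h$. So $h$ is the value $2-D$ predicted in [2].

## 6 Practical consequences

Let $F>0$ be as in Definition 1.

**Choice of the sharing exponent.** If $\alpha<h$, Proposition 4 bounds the equilibrium frequency of every individual, including the best one, by $C2^{-l(h-\alpha)}$. A finite population within total variation distance $1/2$ of the equilibrium must then have at least $c2^{l(h-\alpha)}$ members. If $\alpha\ge h$, Theorem 2 shows that $2^{o(l)}$ members suffice for any fixed accuracy, by rounding the frequencies. Within $0<\alpha\le1$, the equilibrium can thus be represented by a subexponential population exactly when

$$\boxed{\alpha\ge h}$$

In this respect irregularity helps, whereas it increases the deceptivity bound of [10]. Consider the two exponents tested there, with $\alpha=1/2$. For $h=0.95$ the number of survivors has order $2^{0.45\,l}$. For $h=0.3$ it is at most $\exp(l^{o(1)})$.

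**Finding the two best samples.** The accuracy test of [10] assumes that the two best points of $G_l$ have been found. Theorem 1 shows that a simple elitist scheme, a beam search, finds them at low cost. Start from the all-zero chromosome. At generation $i=1,\dots,l$, each individual produces one child by flipping its $i$-th most significant bit, and the $N$ best among parents and children are kept.

**Corollary 1** *For every $\eta>0$ there is $C$ such that, if $N\ge\exp(Cl^\eta)$, the final population contains the two best points of $G_l$. The scheme uses at most $1+lN$ evaluations, and only compares their values.*

**Proof:** Let $x$ be either point. Comparing with the two grid points around a maximizer of $F$ gives $F(x)\ge\max F-k2^{-lh}$. The truncation $x^{(i)}$ of $x$ to $i$ bits therefore satisfies $F(x^{(i)})\ge\max F-2k2^{-ih}$.

Apply Theorem 1 with $I=[0,1]$, $\Lambda=0$, $m=0$, and the least $n$ such that $b^{-n}\le2^{-i}$. At most $\exp(Cl^\eta)\le N$ points of $G_i$ are at least as good as $x^{(i)}$. The candidates at generation $i$ are distinct points of $G_i$, and by induction they include $x^{(i)}$. So $x^{(i)}$ is kept. □

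## 7 Conclusion

For Weierstrass functions of integer base, the dimension of the sharing equilibrium depends only on the difference between the Hölder exponent and the sharing exponent. The Hölder condition forces the population to spread when $\alpha<h$. The scarcity of near-optimal points prevents it from spreading further.

Three questions remain open:

1. *Polynomial bounds.* We do not claim that Theorem 1, or Theorem 2 for $\alpha\ge h$, is sharp. The constants come from compactness and are not explicit.
2. *Non-integer bases.* The exact cancellation of the fine scales in section 3.1 is then lost.
3. *Finite populations.* Proposition 3 controls crossover and mutation in the seminorm $\|\cdot\|_K$, but it does not account for genetic drift.

## References

[1] T. Bousch. Le poisson n'a pas d'arêtes. *Ann. Inst. H. Poincaré Probab. Statist.*, 36, 2000.

[2] M. Ciavarella, G. Demelio, J. R. Barber, and Y. H. Jang. Linear elastic contact of the Weierstrass profile. *Proc. R. Soc. Lond. A*, 456, 2000.

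[3] M. E. Daube-Witherspoon and G. Muehllehner. An iterative image space reconstruction algorithm suitable for volume ECT. *IEEE Trans. Medical Imaging*, 5, 1986.

[4] P. P. B. Eggermont. Multiplicative iterative algorithms for convex programming. *Linear Algebra Appl.*, 130, 1990.

[5] K. J. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 1990.

[6] T. Friedrich, P. S. Oliveto, D. Sudholt, and C. Witt. Analysis of diversity-preserving mechanisms for global exploration. *Evolutionary Computation*, 17, 2009.

[7] R. Gao and W. Shen. Low complexity of optimizing measures over an expanding circle map. arXiv preprint, 2022.

[8] D. E. Goldberg and J. Richardson. Genetic algorithms with sharing for multimodal function optimization. In *Genetic Algorithms and their Applications*, pages 41–49, 1987.

[9] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3, 1954.

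[10] E. Lutton and J. Lévy Véhel. Some remarks on the optimization of Hölder functions with Genetic Algorithms. INRIA Research Report 2627, 1995.

[11] G. Molchan. The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. *J. Stat. Phys.*, 167, 2017.

[12] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems*, 2011.

[13] P. S. Oliveto, D. Sudholt, and C. Zarges. On the benefits and risks of using fitness sharing for multimodal optimisation. *Theoret. Comput. Sci.*, 773, 2019.

[14] H. Ren and W. Shen. A dichotomy for the Weierstrass-type functions. *Invent. Math.*, 226, 2021.

[15] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[16] L. Silvestre. Regularity of the obstacle problem for a fractional power of the Laplace operator. *Comm. Pure Appl. Math.*, 60, 2007.

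[17] Ya. G. Sinai. Statistics of shocks in solutions of inviscid Burgers equation. *Comm. Math. Phys.*, 148, 1992.

[18] M. D. Vose. *The Simple Genetic Algorithm*. MIT Press, 1999.

[19] *Dimensions of graphs of Weierstrass-type functions*. Preprint, arXiv:2612.29301, 2026.

## A Proof of Lemma 1

The functions (3) are holomorphic and uniformly bounded on a fixed horizontal strip around $\mathbf R$. Let $\mathcal D(g_0)$ be the closure, for locally uniform convergence on this strip, of

$$\{Y_{g,j}-Y_{g,j'}:\ g\ge g_0,\ j\not\equiv j' \pmod b\}.$$

It is compact by Montel's theorem.

**The zero function is not in $\mathcal D(g_0)$ for large $g_0$.** Otherwise, some sequence of such differences, with $g\to\infty$, tends to $0$.

In case (W1), each difference has on $\mathbf R$ the form

$$\sum_{s\ge1}\gamma^s\operatorname{Re}\big(c_se^{2\pi iy/b^s}\big),\qquad |c_s|\le4\pi,\quad |c_1|\ge4\pi\sin(\pi/b).$$

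Along a subsequence every $c_s$ converges, so the limit has the same form. Its mean value on $\mathbf R$ against $e^{-2\pi iy/b}$ is $\gamma c_1/2\ne0$, a contradiction.

In case (W2), we use a theorem of Ren and Shen [14, Theorem A]. Let $b\ge2$ be an integer, $1/b<\lambda<1$, $\gamma=1/(b\lambda)$, and let $\varphi$ be 1-periodic and $C^5$. If $\sum_n\lambda^n\varphi(b^nx)$ is not Lipschitz, then the functions

$$y\mapsto\sum_{s\ge1}\gamma^s\varphi'\Big(\frac{y+j_1+j_2b+\dots+j_sb^{s-1}}{b^s}\Big),\qquad (j_s)\in\{0,\dots,b-1\}^{\mathbf N},$$

are pairwise distinct. Along a subsequence, the residues of $j$ and $j'$ modulo each $b^s$ become constant. The limit is then the difference of two of these functions, with different first digits. It is not zero, again a contradiction.

**Uniform estimates.** Fix such a $g_0$. Every $f\in\mathcal D(g_0)$ is a nonzero analytic function. By compactness of $\mathcal D(g_0)\times[0,1]$, there are $q$ and $c$ such that

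$$\max_{0\le s<q}|f^{(s)}(z)|\ge c\qquad\text{for all } f\in\mathcal D(g_0),\ z\in[0,1].$$

By compactness and Hurwitz's theorem, the number of zeros of $f$ in $[0,1]$ is also uniformly bounded. Enlarge $q$ so that this number is less than $q$.

Let $D$ be as in the lemma, so that $D'\in\mathcal D(g_0)$. Expand $D$ to order $q$ at $z$. Since all norms on polynomials of degree at most $q$ are equivalent,

$$\operatorname{osc}_{[z,z+\delta]}D\ge c\delta^q-C\delta^{q+1}.$$

For small $\delta$ this is at least $2c_0\delta^q$, with $c_0>0$. The oscillation increases with the interval. After decreasing $c_0$, we therefore have

$$\operatorname{osc}_JD\ge2c_0|J|^q\qquad\text{for every interval } J\subset[0,1]. \tag{15}$$

**Alternation.** One of the $q$ disjoint intervals $(z_{2a},z_{2a+2})$ contains no zero of $D'$, so $D$ is monotone on it.

- If $D$ increases there, its oscillation on $[z_{2a},z_{2a+1}]$ is $D(z_{2a+1})-D(z_{2a})\le2\tau$.
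- If $D$ decreases there, its oscillation on $[z_{2a+1},z_{2a+2}]$ is $D(z_{2a+1})-D(z_{2a+2})\le2\tau$.

In both cases (15) gives $\tau\ge c_0\delta^q$. □

## B Proof of Proposition 3

Write $K\nu$ for $K*\nu$, and $\langle\cdot,\cdot\rangle$ for the scalar product on $\mathbf R^{G_l}$. For a vector $\nu>0$, define

$$\Phi(\nu)=\|\nu\|_K^2-\langle F,\nu\rangle-\sum_xF(x)\mu(x)\log\nu(x).$$

**Selection.** Let $s=\operatorname{sel}(\nu)$ and $w=s-\nu=\nu(F-K\nu)/K\nu$. The kernel is symmetric and nonnegative. Applying $2\xi\xi'\le\xi^2+\xi'^2$ to the ratios $w/\nu$ gives

$$\|w\|_K^2\le\sum_x\frac{K\nu(x)}{\nu(x)}w(x)^2=\langle F-K\nu,w\rangle.$$

The first two terms of $\Phi$ therefore change by

$$2\langle K\nu,w\rangle+\|w\|_K^2-\langle F,w\rangle\le\langle K\nu,w\rangle=\langle\nu,F-K\nu\rangle.$$

Since $\log\xi\le\xi-1$, the last term changes by

$$\sum_xF(x)\mu(x)\log\frac{K\nu(x)}{F(x)}\le\langle\mu,K\nu-F\rangle.$$

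Adding these bounds and using (8),

$$\Phi(s)-\Phi(\nu)\le\langle\nu-\mu,F-K\mu\rangle-\|\nu-\mu\|_K^2\le-\|\nu-\mu\|_K^2.$$

**Crossover and mutation.** Put $\nu_t=a_tp_t$, $s_t=\operatorname{sel}(\nu_t)$ and $\rho=p_c+lp_m\le1/2$. With probability at least $1-\rho$, independently of the parents, neither operator acts. Hence $\nu_{t+1}\ge(1-\rho)s_t>0$. Also $|\nu_{t+1}|=|s_t|\le C$, by (9).

It follows that $\sum_x|\nu_{t+1}(x)-s_t(x)|\le C\rho$ and $\log(s_t/\nu_{t+1})\le2\rho$. So $\Phi(\nu_{t+1})\le\Phi(s_t)+C\rho$, and

$$\|\nu_t-\mu\|_K^2\le\Phi(\nu_t)-\Phi(\nu_{t+1})+C\rho.$$

Finally, $\Phi(\nu_0)\le Cl$ because $p_0$ is uniform, and $\Phi(\nu_T)\ge-C$ because $|\nu_T|\le C$. Summing over $t<T$ proves the inequality. If $\rho=0$, the series $\sum_t\|\nu_t-\mu\|_K^2$ converges, so $\nu_t\to\mu$ when $\|\cdot\|_K$ is a norm. □
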